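# A Few-Stage Lower Bound and the Optimal Oblivious Rate for Swap Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito (2020) proved that an adaptive environment can force swap regret $\Omega(\sqrt{TN\log N})$ on the actions a player actually takes, where $N$ is the number of actions and the horizon $T$ is at most of order $N^{3/2}/\log N$. This paper shows that the logarithmic factor requires adaptivity, and that a little adaptivity is enough. First, an environment that operates in $K\le N$ stages, and sees the player's actions only between stages, can force $\Omega(\sqrt{TN\log(2K)})$ whenever $T=\Omega(N\log^5N)$. Thus $N^{\varepsilon}$ stages give Ito's rate, with no upper limit on $T$. Second, one randomized algorithm keeps the expected swap regret of its realized actions at $O(\sqrt{TN})$ on every fixed loss sequence. For these horizons, the minimax swap regret against oblivious environments is therefore $\Theta(\sqrt{TN})$.

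## 1 Introduction

In online decision-making with full information, a player repeatedly selects an action $i^t\in[N]=\{1,\dots,N\}$, observes a loss vector $\ell^t\in[0,1]^N$, and pays $\ell^t_{i^t}$. For a map $F:[N]\to[N]$, let

$$R^T(F)=\sum_{t=1}^T\big(\ell^t_{i^t}-\ell^t_{F(i^t)}\big).$$

The *swap regret* is $\max_F R^T(F)$. When all players of a game keep it sublinear, their empirical play approaches the set of correlated equilibria [3; 5].

Blum and Mansour [1] achieved swap regret $O(\sqrt{TN\log N})$. Ito [6, Theorem 1] proved the matching bound

$$\mathbf E\big[\max_F R^T(F)\big]\ge 2^{-11}\sqrt{TN\log N}$$

for $N\ge2^{64}$ and $4N\log N\le T\le N^{3/2}/(2^8\log N)$, and conjectured that the upper limit on $T$ is unnecessary. His environment is *adaptive*: it watches every action and penalizes those that have been used often.

For *oblivious* environments, which never see the actions, Dagan et al. [4] proved a lower bound of $\Omega(\sqrt{TN}/\log^5N)$ at long horizons. To our knowledge, the best published upper bound at these horizons is still that of [1]. This leaves open whether Ito's theorem holds without adaptivity and, if it does not, what the correct rate is.

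**Table 1:** Bounds on $\mathbf E[\max_F R^T(F)]$ for $T=\Omega(N\log^5N)$.

| Environment | Upper bound | Lower bound |
|---|---|---|
| Adaptive | $O(\sqrt{TN\log N})$ [1] | $\Omega(\sqrt{TN\log N})$ if $T=O(N^{3/2}/\log N)$ [6] |
| $K\le N$ stages | $O(\sqrt{TN\log N})$ [1] | $\Omega(\sqrt{TN\log(2K)})$ (**Theorem 1**) |
| Oblivious, earlier work | $O(\sqrt{TN\log N})$ [1] | $\Omega(\sqrt{TN}/\log^5N)$ [4] |
| Oblivious, this paper | $O(\sqrt{TN})$ (**Theorem 2**) | $\Omega(\sqrt{TN})$ (**Theorem 1**) |

### Our contribution

A *$K$-stage environment* divides time in advance into at most $K$ intervals. Its losses may depend on the player's actions in earlier intervals only. The case $K=1$ is the oblivious one.

**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. If $N\ge4$, $1\le K\le N$ and $T\ge C_0N\log^5N$, then there is a $K$-stage environment in which every randomized algorithm satisfies*

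$$\mathbf E\Big[\max_{F:[N]\to[N]}R^T(F)\Big]\ge c_0\sqrt{TN\log(2K)}.$$

**Remark.** Taking $K=\lceil N^\varepsilon\rceil$ gives Ito's rate with a much weaker environment and arbitrarily large $T$. For large $N$, his theorem covers the remaining range $4N\log N\le T<C_0N\log^5N$. His conjecture therefore follows, up to the values of the absolute constants. We do not optimize constants.

The proof is in Section 4. The difficulty is that a player can repeat one action for a whole stage before the environment notices. We prevent this by offering the good actions in short windows. An obliviously scheduled list of auxiliary actions forces the player to use those windows.

The second result shows that adaptivity cannot be removed altogether.

**Theorem 2.** *There is an absolute constant $C_1$ such that, for all $N\ge2$ and $T\ge1$, some randomized full-information algorithm satisfies*

$$\mathbf E\Big[\max_{F:[N]\to[N]}R^T(F)\Big]\le C_1\sqrt{TN}$$

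*on every fixed sequence $\ell^1,\dots,\ell^T\in[0,1]^N$.*

The maximum is inside the expectation, as in Ito's theorem, so $F$ may depend on the player's random choices. It is therefore not enough to find good distributions and sample from them. For example, against fair coin losses the uniform distribution has distributional swap regret $O(\sqrt{T\log N})$. Independent samples from it have swap regret of order $\sqrt{TN\log N}$ at long horizons.

The algorithm in Section 5 instead gives each action a hidden random priority that persists over time. When many actions are equally attractive, a single run uses only a few of them. The stationarity condition of [1] is imposed only on average over the priorities, and a new regularizer pays for the remaining sampling noise. The algorithm uses a Brouwer fixed point, and we do not claim that it runs in polynomial time.

**Corollary 1.** *Let $N\ge4$ and $T\ge C_0N\log^5N$. The minimax value of $\mathbf E[\max_FR^T(F)]$ is $\Theta(\sqrt{TN})$ against oblivious environments. For fixed $\varepsilon>0$, it is $\Theta(\sqrt{TN\log N})$ against environments with $K\ge N^\varepsilon$ stages.*

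## 2 Related Work

The *distributional* swap regret of distributions $p^1,\dots,p^T$ is $\max_F\sum_{t,i}p_i^t(\ell^t_i-\ell^t_{F(i)})$. The algorithm of [1] keeps it at $O(\sqrt{TN\log N})$ on every loss sequence. Azuma's inequality and a union bound over the $N^N$ maps transfer this bound to sampled actions, even in adaptive environments. This is the upper bound in the second part of Corollary 1.

Dagan et al. [4] and Peng and Rubinstein [10] showed that distributional swap regret can be sublinear even when $T$ is much smaller than $N$. Both papers give oblivious lower bounds, which also apply to realized actions. The bound in [10] is $\Omega(\min\{T/\log T,\sqrt{N^{1-o(1)}T}\})$. For the related problem of calibration, Zou [12] compares adaptive and oblivious environments.

Our lower bound uses several earlier ideas. Blocking frequently chosen actions is due to [1], and the union bound over possible blocked sets is due to [6]. The auxiliary actions are modelled on the constructions of [4], which use logarithmically graded payoffs and retire actions that already carry regret. Obtaining an oblivious environment by responding to the player's average behavior is a known device; see, for example, Ji and Gu [7]. We also use the stack-of-rewards coupling from bandit theory [9].

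Our upper bound keeps the architecture of [1], with one regularized learner per action. Persistent randomness appears in lazy online algorithms [8] and in coordinated survey sampling [2]. Fixed points that hold only in expectation were used for $\Phi$-regret by Zhang et al. [11].

## 3 Problem Statement

The player chooses $i^t$ from the past observations and private randomness, which may be reused across steps. It then observes all of $\ell^t$. In a $K$-stage environment, $\ell^t$ is a function of the environment's own randomness and of the actions in completed stages.

The expected swap regret splits over actions:

$$\mathrm{Reg}:=\mathbf E\big[\max_FR^T(F)\big]=\sum_{i=1}^N\mathrm{Reg}_i,\qquad \mathrm{Reg}_i:=\mathbf E\Big[\max_{j\in[N]}\sum_{t:\,i^t=i}(\ell^t_i-\ell^t_j)\Big]\ge0. \tag{1}$$

We will repeatedly use the fact that a step in which the chosen action has loss $1$ contributes a nonnegative amount for every $j$.

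We write $\Delta^N$ for the probability simplex and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 4 Proof for Lower Bound

### 4.1 Environment construction

Let $k_0$ be a large absolute constant, fixed in Appendix A.1. Put $k=\min\{K,\lfloor N/4\rfloor\}$ if this number is at least $k_0$, and put $k=1$ otherwise. In both cases $\log(2k)\ge c\log(2K)$. Define

$$M=\Big\lfloor\frac N{4k}\Big\rfloor,\quad W=kM,\quad L=\Big\lfloor\frac TW\Big\rfloor,\quad D=\lceil\log_2(2W)\rceil,\quad \rho=\sqrt{L\log(2k)}.$$

Then $N/8\le W\le N/4$. For $C_0$ large enough, $L\ge2^{22}D^4\log(2k)$, and hence

$$\rho\ge1,\qquad L\ge2^{11}D^2\rho. \tag{2}$$

All losses after step $WL\ge T/2$ are set to zero, so we may assume that $T=WL$.

There are $k$ stages, each consisting of $M$ *windows* of length $L$. The actions are of three kinds.

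- **Group actions.** There are $M$ groups of $2k$ actions. The $j$-th window of each stage belongs to group $j$. An action is *live* during the windows of its group unless it has been blocked. Live actions receive independent uniform losses in $\{0,1/2\}$, and other group actions receive loss $1$. At the end of each stage, every action that has been chosen at least $L$ times in total while live is blocked forever.
- **Guides.** There are $2W$ guides in a fixed order, all initially *open*. A deterministic *schedule* specifies when, if ever, each guide closes permanently. The $r$-th open guide has *rank* $r$ and loss $\frac12+\frac{\log_2r}{4D}\in[\frac12,\frac34]$. Closed guides have loss $1$.
- **Remaining actions.** These always have loss $1$.

For every schedule this is a $k$-stage environment. The windows of a group contain $kL$ steps, so at least $k$ of its actions are never blocked. Each action is chosen fewer than $2L$ times while live.

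### 4.2 Analysis

Let $T_{\rm live}$ be the expected number of steps in which the player chooses a live action.

**Lemma 1.** *For every algorithm there is a schedule under which $\mathrm{Reg}\ge\rho W$ or $T_{\rm live}\ge T/8$.*

**Lemma 2.** *Under any schedule, $T_{\rm live}\ge T/8$ implies $\mathrm{Reg}\ge c\rho W$.*

*Proof of Theorem 1.* By the two lemmas, every algorithm admits a schedule with

$$\mathrm{Reg}\ge c\rho W=c\sqrt{TW\log(2k)}\ge c_0\sqrt{TN\log(2K)}.$$

There are finitely many schedules. The losses take finitely many values, so there are also finitely many deterministic players. By von Neumann's minimax theorem, one distribution over schedules forces this bound on all algorithms. Drawing the schedule before play gives the required environment. ∎

Lemma 2 is proved in the appendix. We now construct the schedule.

*Proof of Lemma 1.* Let $y_i^t=\Pr[i^t=i]$, where the probability is over all randomness of the player and the environment. This number depends on the schedule only through the guides' losses before step $t$. We may therefore define a deterministic schedule recursively.

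Let $t_0$ be the first step of the window containing $t$. For a guide $i$ that is open at step $t$, set

$$G_i^t=\max\Big\{\max_{j\text{ open at }t}\ \sum_{s\le t}y_i^s(\ell_i^s-\ell_j^s),\ \ \frac14\sum_{s=t_0}^ty_i^s-\sum_{s<t_0}y_i^s\Big\}. \tag{3}$$

After step $t$, apply two rules:

1. Close every open guide with $G_i^t\ge\rho$.
2. If $t$ ends a window, close the guide that had rank $1$ at step $t$.

Each expression in (3) either grows by at most $1$ in a step or restarts at a value at most $1/4$. Hence $G_i^t\le\rho+1\le2\rho$ whenever $i$ is open at step $t$.

*A guide closed by rule 1 has $\mathrm{Reg}_i\ge\rho$.* Steps after closing contribute nonnegatively. The first expression in (3) is the expected gain, up to step $t$, from replacing $i$ by a fixed guide. For the second expression, replace $i$ by the first unblocked action $j$ of the current group. This action is determined before step $t_0$ and has conditional mean loss $1/4$ throughout the window. The expected gain in step $s$ is thus at least $y_i^s/4$ for $t_0\le s\le t$, and at least $-y_i^s$ for $s<t_0$.

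If rule 1 closes at least $W$ guides, then $\mathrm{Reg}\ge\rho W$ and we are done. Assume otherwise. Rule 2 closes at most $W$ guides, so some guide $j^*$ is never closed.

*Open guides are rarely chosen.* Fix a guide $i$ and $u\in\{0,\dots,D-1\}$. Let $I$ be the set of steps in which $i$ is open with rank in $(2^u,2^{u+1}]$, and suppose that $I$ is nonempty. Let $t=\max I$, and let $j$ be the guide of rank $1$ at step $t$.

Guides never reopen, so at every step $s\le t$ the rank of $i$ exceeds that of $j$ by at least $2^u$. Thus $\ell_i^s\ge\ell_j^s$ for all $s\le t$. For $s\in I$, the rank of $j$ is at most half the rank of $i$, so $\ell_i^s-\ell_j^s\ge1/(4D)$. It follows that

$$\sum_{s\in I}y_i^s\le4D\,G_i^t\le8D\rho.$$

Summing over $u$, guide $i$ is chosen at most $8D^2\rho$ times in expectation while its rank exceeds $1$.

If $i$ ever has rank $1$, it closes by the end of that window. By the second expression in (3), it is chosen while open in that window at most $4(2\rho+8D^2\rho)\le40D^2\rho$ times in expectation. By (2), the expected total number of choices of open guides is therefore at most

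$$2W\cdot48D^2\rho\le T/16.$$

Every action that is neither live nor an open guide has loss $1$, while $j^*$ always has loss at most $3/4$. Replacing all actions by $j^*$ gives

$$\mathrm{Reg}\ge T/4-T/16-T_{\rm live}.$$

If $T_{\rm live}<T/8$, the right side exceeds $T/16\ge\rho W$. ∎

## 5 Randomized Algorithm for Oblivious Environments

We first allow an algorithm to *pass* instead of choosing an action. It observes $\ell^t$ in either case, and its swap regret counts only the steps in which it acts.

**Lemma 3.** *On every fixed sequence of $T$ loss vectors, Algorithm 1 below acts in each step with probability at least $1/10$ and has expected swap regret at most $C\sqrt{TN}$.*

*Proof of Theorem 2.* Swap regret is subadditive over any partition of the steps. Lemma 3 also applies to sequences shorter than the horizon, by padding with zero vectors. Restart Algorithm 1 with horizons $1,2,4,\dots$, and call the result $\mathcal B$. On every fixed sequence of any length $T'$, it acts in each step with probability at least $1/10$ and has expected swap regret at most $C\sqrt{T'N}$.

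Run independent copies $\mathcal B_1,\mathcal B_2,\dots$. Offer each step to these copies in order until one acts, and play its action. Give $\ell^t$ to exactly those copies to which the step was offered.

Conditional on the randomness of the earlier copies, $\mathcal B_h$ receives a fixed loss sequence, of some length $T_h$. Hence $\mathbf E[T_h]\le0.9^{h-1}T$, and almost surely every step is accepted by some copy. By Jensen's inequality,

$$\mathrm{Reg}\le\sum_{h\ge1}C\,\mathbf E\big[\sqrt{T_hN}\big]\le C\sqrt{TN}\sum_{h\ge1}0.9^{(h-1)/2}\le C_1\sqrt{TN}.\qquad∎$$

### 5.1 Algorithm construction

**Sampling rule.** The algorithm draws priorities $\xi$ uniformly from $(0,1]^N$ once. In each step it selects thresholds $\tau\in[0,1]^N$ with $\sum_i\tau_i^2=1$. It then plays $i$ with probability

$$p_i(\tau,\xi)=\frac{g_i^2}2+\frac{g_i}{2(1+\sum_jg_j)},\qquad g_i=(\tau_i-\xi_i)_+, \tag{4}$$

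and passes with the remaining probability. These probabilities sum to at most $1$. With $\mu_i=\mathbf E_\xi[p_i]$, we have

$$g_i^2/2\le p_i\le g_i,\qquad \tau_i^2/10\le\mu_i\le\tau_i^2/2. \tag{5}$$

The upper bound on $\mu_i$ holds because $\mathbf E_\xi[g_i]=\tau_i^2/2$. For the lower bound, use $1+\sum_jg_j\le2+\sum_{j\ne i}g_j$. The right side is independent of $g_i$ and has mean at most $5/2$, so Jensen's inequality applies.

**State.** The thresholds $\tau^t$ will depend only on $\ell^1,\dots,\ell^{t-1}$. They will not depend on the drawn $\xi$ or on the actions played. Put $\eta=\sqrt{N/T}$ and

$$\bar\tau_i^t=\max_{s\le t}\tau_i^s,\qquad \bar\tau_i^0=0,\qquad\delta_i^t=\bar\tau_i^t-\bar\tau_i^{t-1}.$$

The following quantities are functions of $\xi$:

$$p_i^t=p_i(\tau^t,\xi),\qquad r_{ij}^t=\sum_{s\le t}p_i^s(\ell_i^s-\ell_j^s),\qquad m_i^t=\sum_{s\le t}(\eta^2+\delta_i^s)\,p_i^s. \tag{6}$$

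Thus $m_i^t$ measures the use of action $i$, with extra weight on steps in which its threshold sets a record. In such a step $\tau_i^s=\bar\tau_i^s$. Comparing a sum with an integral and using (5), we get

$$m_i^t\ge\frac12\sum_{s\le t}\delta_i^s(\bar\tau_i^s-\xi_i)_+^2\ge\frac{(\bar\tau_i^t-\xi_i)_+^3}6\ge\frac{(p_i^t)^3}6. \tag{7}$$

**Regularizer.** For $x\ge0$, $q\in\Delta^N$ and $u\in(0,1]$, define

$$\varphi(x)=(1+x)^{5/6},\qquad S(q)=\sum_{j:\,q_j>0}q_j\,\varphi\Big(\log\frac1{q_j}\Big),\qquad w(u)=\frac2{u\,(2+\log(1/u))^2}.$$

The function $S$ is continuous and at least $1$. It is also strictly concave (Appendix A.2). The function $w$ is decreasing, has integral $1$, and satisfies $w(u)\ge cu^{-1/3}$.

For $\theta\in[0,\infty)^N$, put

$$a_i=e^{\theta_i}w(\xi_i),\qquad b_i=(\xi_ie^{-\theta_i})^{1/6}\le1,$$

$$\psi_i(q,\theta,m)=a_i\Big(2-S(q)^{-1/5}+\sum_j\frac{q_j}{1+\theta_j}\Big)+b_im_iS(q). \tag{8}$$

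A *kernel* $Q$ is a measurable assignment of rows $Q_1(\xi),\dots,Q_N(\xi)\in\Delta^N$ to each $\xi$. Write

$$\langle r,Q\rangle=\sum_{i,j}\mathbf E_\xi[r_{ij}Q_{ij}],\qquad\Psi(Q,\theta,m)=\sum_i\mathbf E_\xi[\psi_i(Q_i,\theta,m)].$$

The bracket in (8) lies in $[1,3]$. In particular,

$$\Psi(Q,\theta,m)\ge\sum_i\big(e^{\theta_i}+\mathbf E_\xi[b_im_iS(Q_i)]\big). \tag{9}$$

**Lemma 4.** *Given the state after step $t-1$, there are thresholds $\tau^t$, a vector $\theta\in[0,\infty)^N$ and a kernel $Q$ such that, with $p^t$ and $m^t$ defined by (6):*

- **(A)** *for all $i$ and $\xi$, the row $Q_i(\xi)$ maximizes $f_i(q):=\eta\sum_jr_{ij}^{t-1}q_j+\psi_i(q,\theta,m^t)$ over $\Delta^N$;*
- **(B)** *$\theta$ minimizes $\Psi(Q,\cdot\,,m^{t-1})$ over $[0,\infty)^N$;*
- **(C)** *$\sum_i\mathbf E_\xi[p_i^tQ_{ij}]=\mathbf E_\xi[p_j^t]$ for every $j$.*

Note that (A) uses $m^t$, whereas (B) uses $m^{t-1}$.

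---

**Algorithm 1** Sampling with hidden priorities

**Require:** the number $N$ of actions and the horizon $T$.

1. Draw $\xi$ uniformly from $(0,1]^N$.
2. For $t=1,\dots,T$:
   - Choose the lexicographically first pair $(\tau^t,\theta)$ satisfying Lemma 4.
   - Using fresh randomness, play $i$ with probability $p_i(\tau^t,\xi)$, and pass otherwise.
   - Observe $\ell^t$ and update the functions in (6).

---

### 5.2 Analysis

The key estimate is the following. Although $S(Q_i)$ can be as large as $(1+\log N)^{5/6}$, its weighted average is bounded independently of $N$.

**Lemma 5.** *Conditions (B) and (C) imply $\sum_i\mathbf E_\xi[b_ip_i^tS(Q_i)]\le C$.*

We also need a curvature bound and a bound on sampling noise.

**Lemma 6.** *Under (A), for all $i$, $\xi$ and $q'\in\Delta^N$,*

$$f_i(q')\le f_i(Q_i)-c\,\frac{p_i^t}{b_iS(Q_i)}\,\|q'-Q_i\|_1^2.$$

**Lemma 7.** *Let $B^1,\dots,B^T$ be independent Bernoulli variables whose means sum to $v$. For fixed numbers $x_j^t\in[-1,1]$, let $Z_j=\sum_t(B^t-\mathbf E[B^t])x_j^t$. If $J\in[N]$ is any random index with law $q$, then $\mathbf E[Z_J]\le5\sqrt v\,S(q)^{3/5}$.*

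Lemmas 4, 6 and 7 are proved in the appendix. We first deduce Lemma 3 and then prove Lemma 5.

*Proof of Lemma 3.* By (5), the algorithm acts with probability $\sum_i\mu_i\ge1/10$. For the regret bound, define

$$\Phi^t=\sup_{Q'}\Big\{\eta\langle r^t,Q'\rangle+\min_{\theta'\ge0}\Psi(Q',\theta',m^t)\Big\}.$$

Taking $\theta'=0$ shows that $\Phi^0\le3N$.

*Step 1: $\Phi^T\le CN$.* Let $\theta$ and $Q$ be those of step $t$, and put $\kappa_i=\mathbf E_\xi[b_ip_i^tS(Q_i)]$. For any kernel $Q'$, we have pointwise in $\xi$

$$\begin{aligned}
\eta\sum_jr_{ij}^tQ'_{ij}+\psi_i(Q_i',\theta,m^t)
&=f_i(Q_i')+\eta p_i^t\Big(\ell_i^t-\sum_jQ'_{ij}\ell_j^t\Big)\\
&\le f_i(Q_i')+\eta p_i^t\|Q_i'-Q_i\|_1+\eta p_i^t\Big(\ell_i^t-\sum_jQ_{ij}\ell_j^t\Big)\\
&\le f_i(Q_i)+C\eta^2b_ip_i^tS(Q_i)+\eta p_i^t\Big(\ell_i^t-\sum_jQ_{ij}\ell_j^t\Big).
\end{aligned}$$

The last line applies Lemma 6 and maximizes a quadratic in $\|Q_i'-Q_i\|_1$.

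Sum over $i$ and integrate over $\xi$. The last term vanishes by (C), because $\ell^t$ does not depend on $\xi$. By (6) and (B),

$$\begin{aligned}
\sum_i\mathbf E_\xi[f_i(Q_i)]&=\eta\langle r^{t-1},Q\rangle+\Psi(Q,\theta,m^{t-1})+\sum_i(\eta^2+\delta_i^t)\kappa_i\\
&\le\Phi^{t-1}+\sum_i(\eta^2+\delta_i^t)\kappa_i.
\end{aligned}$$

Lemma 5 now gives $\Phi^t\le\Phi^{t-1}+C(\eta^2+\sum_i\delta_i^t)$. Since $\eta^2T=N$ and $\sum_t\delta_i^t\le1$ for each $i$, we obtain $\Phi^T\le CN$.

*Step 2: $\eta\,\mathrm{Reg}\le\Phi^T+CN$.* Condition on $\xi$ and fix $i$. The indicators $B^t=\mathbf 1[i^t=i]$ are independent, and their means sum to at most $m_i^T/\eta^2$. Let $J$ be the smallest maximizer of $\sum_tB^t(\ell_i^t-\ell_j^t)$ over $j$, and let $Q_i'(\xi)$ be its conditional law. This defines a kernel $Q'$. Lemma 7 gives

$$\eta\,\mathrm{Reg}\le\eta\langle r^T,Q'\rangle+\sum_i\mathbf E_\xi\Big[5\sqrt{m_i^T}\,S(Q_i')^{3/5}\Big]. \tag{10}$$

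Fix any $\theta\ge0$, and define $b_i$ from it. If $\xi_i\ge\bar\tau_i^T$, then $m_i^T=0$. Otherwise, the inequality $x^{3/5}y^{2/5}\le x+y$ and (7) give

$$\begin{aligned}
5\sqrt{m_i^T}\,S(Q_i')^{3/5}&\le b_im_i^TS(Q_i')+5^{5/2}\,b_i^{-3/2}(m_i^T)^{-1/4}\\
&\le b_im_i^TS(Q_i')+Ce^{\theta_i/4}\,\xi_i^{-1/4}(\bar\tau_i^T-\xi_i)^{-3/4}.
\end{aligned}$$

For every $\tau>0$ we have $\int_0^\tau u^{-1/4}(\tau-u)^{-3/4}\,du=\pi\sqrt2$. The last term therefore contributes at most $Ce^{\theta_i/4}\le e^{\theta_i}+C^{4/3}$ to the expectation.

By (9), the sum in (10) is at most $\Psi(Q',\theta,m^T)+CN$. Minimizing over $\theta$ completes Step 2.

The two steps give $\mathrm{Reg}\le CN/\eta=C\sqrt{TN}$. ∎

To prove Lemma 5, we assign a height $d_i$ to each action. Condition (B) implies that a transition of $Q$ lowers the height only logarithmically on average. By stationarity, upward moves must then be small on average too, when measured through $\varphi$. A row with large $S(Q_i)$ either starts at a large height, where $b_i$ is small, or makes a large upward move.

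*Proof of Lemma 5.* We omit the superscript $t$. Let $\bar\mu=\sum_i\mu_i\in[1/10,1/2]$. Draw a triple $(X,\xi,Y)$ with density $p_i(\xi)Q_{ij}(\xi)/\bar\mu$ at $(i,\xi,j)$, and write $\tilde{\mathbf E}$ for expectation under this law. By (C), both $X$ and $Y$ have law $\mu/\bar\mu$. For $\mu_i>0$, put

$$d_i=\theta_i+\log(1/\mu_i)\ge0.$$

*Downward moves.* By (B), the derivative of $\Psi(Q,\cdot\,,m^{t-1})$ in $\theta_j$ is nonnegative at $\theta$. The bracket in (8) is at most $3$, and $b_j$ decreases in $\theta_j$. Hence

$$\sum_ie^{\theta_i}\,\mathbf E_\xi[w(\xi_i)Q_{ij}]\le3e^{\theta_j}(1+\theta_j)^2. \tag{11}$$

If $p_i>0$, then $\xi_i<\tau_i$. By (5) and the monotonicity of $w$,

$$\frac{p_i}{\mu_i}\le\frac{10}{\tau_i}=5\Big(2+\log\frac1{\tau_i}\Big)^2w(\tau_i)\le20(1+d_i)^2w(\xi_i).$$

Together with (11), this gives

$$\tilde{\mathbf E}\Big[\frac{e^{d_X-d_Y}}{(1+d_X)^2}\,\Big|\,Y=j\Big]=e^{-\theta_j}\sum_{i:\,\mu_i>0}\frac{e^{\theta_i}\,\mathbf E_\xi[p_iQ_{ij}]}{\mu_i(1+d_i)^2}\le60(1+d_j)^2. \tag{12}$$

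Let $V=(d_X-d_Y)_+$. We have $1+d_X\le(1+d_Y)(1+V)$ and $(1+V)^2\le4e^{V/2}$. Treating the event $V=0$ separately, (12) yields

$$\tilde{\mathbf E}[e^{V/2}\mid Y]\le1+240(1+d_Y)^4.$$

By Jensen's inequality, $\tilde{\mathbf E}[V\mid Y]\le2\log241+8\log(1+d_Y)$. Since $\varphi$ is concave and $\varphi'(x)\le(1+x)^{-1/6}$,

$$\tilde{\mathbf E}\big[(\varphi(d_X)-\varphi(d_Y))_+\big]\le\tilde{\mathbf E}[\varphi'(d_Y)V]\le\sup_{x\ge0}\frac{2\log241+8\log(1+x)}{(1+x)^{1/6}}\le C.$$

*Upward moves.* The variables $X$ and $Y$ have the same law, so the positive and negative parts of $\varphi(d_X)-\varphi(d_Y)$ have equal means. Thus

$$\tilde{\mathbf E}\big[(\varphi(d_Y)-\varphi(d_X))_+\big]\le C. \tag{13}$$

*Conclusion.* The quantity to be bounded equals $\bar\mu\,\tilde{\mathbf E}[b_X\varphi(\log(1/Q_{XY}))]$. We have $\log(1/Q_{XY})\le d_Y+\mu_Y/Q_{XY}$. The function $\varphi$ is increasing and $1$-Lipschitz, and $b_X\le1$. Therefore

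$$b_X\,\varphi\Big(\log\frac1{Q_{XY}}\Big)\le b_X\varphi(d_X)+(\varphi(d_Y)-\varphi(d_X))_++\frac{\mu_Y}{Q_{XY}}.$$

Almost surely $\xi_X<\tau_X\le\sqrt{10\mu_X}$, so $b_X\le Ce^{-d_X/12}$ and the first term is at most a constant. The second term has bounded mean by (13). The third has conditional mean at most $\sum_j\mu_j\le1$ given $(X,\xi)$. ∎

## 6 Conclusion

For $T=\Omega(N\log^5N)$, the minimax swap regret of realized actions is $\Theta(\sqrt{TN})$ against oblivious environments. It rises to $\Theta(\sqrt{TN\log N})$ once the environment has $N^\varepsilon$ stages.

Two questions remain open. We do not know whether Theorem 1 is tight for intermediate numbers of stages, such as $K=\log N$. We also do not know whether the guarantee of Theorem 2 can be attained in polynomial time.

## Broader impact

The results are mathematical, and no direct societal consequences are foreseen.

## A Proof of lemmas

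### A.1 Proof of Lemma 2

Fix a group, and let $U\le kL$ be the number of steps in which one of its live actions is chosen. We show that

$$\sum_{i\text{ in the group}}\mathrm{Reg}_i\ge\alpha\,\big(\mathbf E[U]-kL/16\big), \tag{14}$$

where $\alpha\ge c\sqrt{\log(2k)/L}$ is the same for all groups. Summing over groups then gives $\mathrm{Reg}\ge\alpha(T_{\rm live}-T/16)\ge\alpha T/16\ge c\rho W$. Choices of a group action that is not live have loss $1$, so they may be ignored.

**Case $k=1$.** The group has one window and two actions, say $1$ and $2$. Let

$$X=\sum_t\mathbf 1[i^t\in\{1,2\}]\,(\ell_1^t-\ell_2^t),$$

where the sum is over that window. Replacing both actions by the one with smaller total loss on these steps gains $|X|/2$ plus a term of mean zero.

The sum defining $X$ is a martingale with increments at most $1/2$ in absolute value. We have $\mathbf E[X^2]=\mathbf E[U]/8$, and integrating Azuma's tail bound gives $\mathbf E[X^4]\le L^2$. For all real $x$ and $\lambda>0$, we have $|x|\ge x^2/\lambda-x^4/\lambda^3$. With $\lambda=\sqrt{128L}$, this gives

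$$\mathbf E|X|\ge\frac{\mathbf E[U]-L/16}{8\lambda},$$

which proves (14).

**Case $k\ge k_0$.** Put $n=2L$ and $\epsilon=\frac14\sqrt{(\log k)/n}\le\frac14$. Draw independent fair bits $Z_{ij}^s$ for $i,j$ in the group and $s\in[n]$. When $i$ is chosen for the $s$-th time while live, give each live action $j$ the loss $Z_{ij}^s/2$. In all other steps, use fresh bits. Conditional on the past and the current action, the bits used have not been read before. This coupling therefore preserves the law of the game.

Let $X_{ij}(s)=\sum_{u\le s}(\frac12-Z_{ij}^u)$. Call the pair $(i,j)$ *good* if $|X_{ij}(s)-\epsilon s|\le\sqrt n$ for all $s\le n$. These events are independent over ordered pairs.

If the bits had mean $\frac12-\epsilon$, Kolmogorov's inequality would make a pair good with probability at least $3/4$. On the good event, with $X=X_{ij}(n)$, the log-likelihood ratio of that law to the fair law is

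$$\Big(\frac n2+X\Big)\log(1+2\epsilon)+\Big(\frac n2-X\Big)\log(1-2\epsilon)\le4\epsilon X\le\frac{\log k}4+\sqrt{\log k}.$$

Hence, for $k_0$ large, each pair is good with probability at least $k^{-1/2}$ under the fair law.

Let $\mathcal E$ be the event that there are subsets $I,J$ of the group with $|I|\ge k/128$ and $|J|\ge k$ such that $I\times J$ contains no good pair. For $k_0$ large,

$$\Pr[\mathcal E]\le16^k\exp(-k^{3/2}/128)\le1/64.$$

Outside $\mathcal E$, take $J$ to be the set of actions that are never blocked. Then fewer than $k/128$ actions lack a good partner in $J$, and these account for at most $kL/64$ live choices. If $i$ has a good partner $j\in J$ and is chosen $s_i$ times while live, replacing $i$ by $j$ gains at least

$$\tfrac12\big(X_{ij}(s_i)-X_{ii}(s_i)\big)\ge\tfrac12\Big(\epsilon s_i-\sqrt n-\max_{s\le n}|X_{ii}(s)|\Big).$$

Leave the other actions unchanged, and on $\mathcal E$ leave all actions unchanged. In every outcome the total gain is at least

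$$\frac\epsilon2\Big(U-\frac{kL}{64}-kL\,\mathbf 1_{\mathcal E}\Big)-\frac12\sum_i\Big(\sqrt n+\max_{s\le n}|X_{ii}(s)|\Big).$$

Doob's $L^2$ inequality gives $\mathbf E[\max_s|X_{ii}(s)|]\le\sqrt n$. The expected gain is thus at least $\frac\epsilon2(\mathbf E[U]-kL/32)-2k\sqrt n$. If $\log k_0\ge2^{20}$, then $2k\sqrt n\le\epsilon kL/64$. This proves (14) with $\alpha=\epsilon/2$. ∎

### A.2 Preliminary for Lemmas 4 and 6

**Lemma 8.** *The function $S$ is strictly concave on $\Delta^N$. If all entries of $q$ are positive, then for every $q'\in\Delta^N$,*

$$S(q')\le S(q)+\nabla S(q)^\top(q'-q)-\frac5{48}\,S(q)^{-1/5}\|q'-q\|_1^2.$$

*Proof.* Write $h(x)=1+\log(1/x)$ and $s(x)=xh(x)^{5/6}$, with $s(0)=0$. Then $S(q)=\sum_js(q_j)$, and on $(0,1]$

$$s''(x)=-\frac1x\Big(\frac56h(x)^{-1/6}+\frac5{36}h(x)^{-7/6}\Big)\le-\frac5{6\,xh(x)^{1/6}}.$$

This proves strict concavity. The function $xh(x)^{1/6}$ is increasing. Apply Taylor's theorem to the coordinates with $q_j'<q_j$, and concavity to the others. This gives

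$$S(q)+\nabla S(q)^\top(q'-q)-S(q')\ge\frac5{12}\sum_j\frac{(q_j-q_j')_+^2}{q_jh(q_j)^{1/6}}\ge\frac5{12}\cdot\frac{(\|q'-q\|_1/2)^2}{\sum_jq_jh(q_j)^{1/6}},$$

where the last step is the Cauchy–Schwarz inequality. By Jensen's inequality, the final denominator is at most $S(q)^{1/5}$. ∎

### A.3 Proof of Lemma 4

The functions $S$ and $m^{t-1}$ are bounded. Choose $B\ge0$ with $e^B\ge\sup_Q\Psi(Q,0,m^{t-1})$. We construct a continuous map $(z,\theta)\mapsto(z',\theta')$ from $\Delta^N\times[0,B]^N$ to itself.

Given $(z,\theta)$, set $\tau_i^t=\sqrt{z_i}$ and define $p^t$ and $m^t$ by (6). For each $\xi$, these are continuous in $z$. Each $f_i$ is a linear function plus a strictly increasing concave function of $S$, so it is strictly concave. Its maximizer $Q_i(\xi)$ is therefore unique and depends continuously on the coefficients of $f_i$. In particular, it is measurable in $\xi$ and continuous in $(z,\theta)$.

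Define

$$z_j'=z_j-\mathbf E_\xi[p_j^t]+\sum_i\mathbf E_\xi[p_i^tQ_{ij}].$$

These numbers sum to $1$ and are nonnegative by (5). They are continuous in $(z,\theta)$ by dominated convergence.

As a function of $\vartheta\in[0,\infty)^N$, the quantity $\Psi(Q,\vartheta,m^{t-1})$ has the form

$$\sum_i\alpha_ie^{\vartheta_i}+\sum_{i,j}\beta_{ij}\,e^{\vartheta_i-\log(1+\vartheta_j)}+\sum_i\gamma_ie^{-\vartheta_i/6},$$

with $\alpha_i\ge1$ and $\beta_{ij},\gamma_i\ge0$. It is strictly convex and coercive, so it has a unique minimizer $\theta'$. By (9) and the choice of $B$, this minimizer lies in $[0,B]^N$. The coefficients are continuous in $(z,\theta)$ by dominated convergence, since $w$ is integrable. Hence $\theta'$ is continuous as well.

Brouwer's theorem gives a fixed point. There, (A) holds by construction, $\theta'=\theta$ is (B), and $z'=z$ is (C). Conversely, every solution of (A)–(C) is a fixed point of this map. The solution set is therefore compact, and the lexicographic choice in Algorithm 1 is well defined. ∎

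### A.4 Proof of Lemma 6

Write $q=Q_i(\xi)$. Up to a linear function, $f_i$ equals $\chi\circ S$, where

$$\chi(x)=a_i(2-x^{-1/5})+b_im_i^t\,x$$

is concave and has positive derivative.

All entries of $q$ are positive. Otherwise, moving mass $\epsilon$ to a zero coordinate would increase $S$ by $\epsilon\varphi(\log(1/\epsilon))-O(\epsilon)$ and change the linear part by only $O(\epsilon)$, contradicting optimality. Hence $\nabla f_i(q)^\top(q'-q)=0$. Concavity of $\chi$ and Lemma 8 give

$$f_i(q')\le f_i(q)-\frac5{48}\,\chi'(S(q))\,S(q)^{-1/5}\,\|q'-q\|_1^2.$$

Using $x+y\ge x^{2/3}y^{1/3}$, we have

$$\chi'(S(q))\,S(q)^{-1/5}=\Big(\frac{a_i}5S(q)^{-6/5}+b_im_i^t\Big)S(q)^{-1/5}\ge\frac{(a_i/5)^{2/3}\,(b_im_i^t)^{1/3}}{S(q)}.$$

The bound $w(u)\ge cu^{-1/3}$ gives $a_i\ge cb_i^{-2}$, and (7) gives $(m_i^t)^{1/3}\ge cp_i^t$. The right side is therefore at least $cp_i^t/(b_iS(q))$. ∎

### A.5 Proof of Lemma 7

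The case $v=0$ is trivial, so assume $v>0$. Put $Z_j'=\min\{Z_j,2v\}$. Since $Z_j\le\sum_tB^t+v$, we have

$$Z_J\le Z_J'+\Big|\sum_tB^t-v\Big|.$$

The last term has mean at most $\sqrt v$.

Bernstein's inequality gives $\Pr[Z_j>z]\le\exp(-z^2/(2v+2z/3))$ for $z\ge0$. Since $Z_j'\le2v$, it follows that $\Pr[Z_j'>z]\le e^{-z^2/(4v)}$ for all $z\ge0$. For $u\ge0$, a union bound over the support of $q$ gives

$$\Pr\Big[Z_J'>2\sqrt v\,\big(\sqrt{\log(1/q_J)}+u\big)\Big]\le\sum_jq_je^{-u^2}=e^{-u^2}.$$

Integrating over $u$ yields

$$\mathbf E[Z_J']\le2\sqrt v\,\Big(\mathbf E\big[\sqrt{\log(1/q_J)}\big]+1\Big).$$

Finally, $\sqrt x\le\varphi(x)^{3/5}$, so Jensen's inequality gives $\mathbf E[\sqrt{\log(1/q_J)}]\le S(q)^{3/5}$. As $S(q)\ge1$, we conclude that $\mathbf E[Z_J]\le5\sqrt v\,S(q)^{3/5}$. ∎
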